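\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\blacksquare$\bigskip}

\newcommand{\items}{\mathcal{M}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{The Limits of Residual Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The residual maximin share (RMMS) is feasible for $n$ agents with monotone valuations. It requires that removing any $k<n$ unacceptable bundles leaves $n-k$ disjoint acceptable ones. We ask how far this requirement can be relaxed, and study the {\em residual shares} obtained by replacing $n-k$ with an arbitrary sequence $d_k$. We show that dropping any one of the $n$ conditions of RMMS destroys feasibility, and that every feasible residual share has $d_1+\dots+d_n=\Omega(n^2)$. The last bound is tight along a whole curve: for a constant $C$ and any $k$ between $\max\{6,\log_2 n\}$ and $n$, the single condition $d_k\ge Cn^2/k$ implies feasibility. Consequently, no residual share that is feasible for monotone valuations approximates the maximin share better than RMMS does for additive valuations, or better than $O(1/n)$ for submodular valuations. If single items have negligible value, the best such ratio for submodular valuations is $\Theta(1/\sqrt n)$, whereas that of RMMS is $1/n$.
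\end{abstract}

\section{Introduction}

A finite set $\items$ of indivisible goods is to be allocated to $n\ge 2$ agents. The valuation $v_i$ of agent $i$ is monotone and satisfies $v_i(\emptyset)=0$. A {\em share} associates a value with every valuation, and a bundle is {\em acceptable} for an agent if she values it at least at her share. The share is {\em feasible} if in every instance the agents can be given disjoint acceptable bundles. Unless stated otherwise, feasibility refers to the class of all monotone valuations.

Feige~\cite{Fei25a} introduced the {\em residual maximin share} (RMMS). It is the highest threshold that meets $n$ conditions, one for each $0\le k<n$: after any $k$ unacceptable bundles are removed, there remain $n-k$ disjoint acceptable bundles. He showed that RMMS is feasible and self-maximizing. For additive valuations it is at least a $\rho_n$ fraction of the maximin share (MMS), where
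$$\rho_n=\frac{2q+1}{3q+1}>\frac23,\qquad q=\left\lfloor \frac{n-1}{2}\right\rfloor .$$
He also pointed out a weakness. The condition for $k=n-1$ can hold RMMS down to $\frac1n$-MMS for submodular valuations.

Weakening a condition can only raise the value of the share. Thus one may hope to improve on RMMS by omitting some of its conditions, or by weakening some and strengthening others. The following definition covers these possibilities.

\begin{definition}
\label{def:profile}
A {\em profile} is a sequence $d=(d_0,d_1,\dots)$ of integers with $d_0\ge d_1\ge\dots\ge 0$ and $d_0\ge1$. The {\em residual share} $R_d(v)$ is the highest $t$ such that for every $k\ge0$, after removing any $k$ bundles each of value less than $t$, the remaining items contain $d_k$ disjoint bundles each of value at least $t$. The profile is {\em feasible for $n$ agents} if $R_d$ is. Its {\em area} is $d_1+\dots+d_n$.
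\end{definition}

Removed bundles may be empty, so nothing is lost by taking $d$ to be nonincreasing. RMMS has the profile $(n,n-1,\dots,1,0,\dots)$, of area $\binom n2$. The MMS has the profile $(n,0,\dots)$, the 1-out-of-$D$ MMS has $(D,0,\dots)$, and the minimax share has $n$ ones followed by zeros.

We say that $d$ {\em fails} for $n$ agents if there is an instance with $\{0,1\}$-valued monotone valuations in which $R_d(v_i)=1$ for all $i$, and yet every allocation gives some agent value~0. In this case no positive multiple of $R_d$ is feasible. Our first result is that the definition of RMMS has no slack.

\begin{theorem}
\label{thm:lex}
Suppose that for some $0\le k<n$ we have $d_k<n-k$, and $d_j\le n-j$ for all $j<k$. Then $d$ fails for $n$ agents.
\end{theorem}

(The proofs are collected in Section~\ref{sec:proofs}.)

In other words, the profile of RMMS is the lexicographically smallest feasible profile. In particular, none of its $n$ conditions can be dropped. The theorem leaves open whether a surplus for small $k$ can pay for a deficit for large $k$. Our second result bounds what any such exchange can achieve.

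\begin{theorem}
\label{thm:area}
Every profile of area less than $n^2/441$ fails for $n$ agents, however large $d_0$ is.
\end{theorem}

Hence RMMS has the smallest possible area, up to a constant factor. Perhaps surprisingly, the same order of area suffices for profiles of very different shapes, including ones that say nothing about the removal of more than $O(\log n)$ bundles.

\begin{theorem}
\label{thm:upper}
Let $s\le n$ be a power of two (possibly $s=1$). Every profile with $d_{6s}\ge 14\,n^{2+1/s}/s$ is feasible for $n$ agents.
\end{theorem}

The profile of {\em depth} $k$ and {\em width} $D$ has $d_j=D$ for $j\le k$, and $d_j=0$ for $j>k$. Let $D(n,k)$ be the least width at which it is feasible for $n$ agents. Theorems~\ref{thm:area} and~\ref{thm:upper} determine this tradeoff for all but the smallest depths.

\begin{corollary}
\label{cor:tradeoff}
For $6\le k\le n$,
$$\frac{n^2}{441\,k}\;\le\; D(n,k)\;\le\; \left\lceil\frac{168\,n^{2+12/k}}{k}\right\rceil .$$
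If also $k\ge\log_2 n$, then $D(n,k)=\Theta(n^2/k)$.
\end{corollary}

We can now say how far the MMS guarantees of~\cite{Fei25a} can be improved by changing the profile.

\begin{corollary}
\label{cor:ratios}
Let $d$ be feasible for $n$ agents.
\begin{enumerate}
\item Some additive valuation $v$ has $\MMS(v)>0$ and $R_d(v)\le\rho_n\,\MMS(v)$.
\item Some submodular valuation $v$ has $\MMS(v)>0$ and $R_d(v)\le\frac{442}{n}\,\MMS(v)$.
\item For every integer $g\ge1$, some submodular valuation $v$ in which every single item has value~1 has $\MMS(v)=g$ and $R_d(v)\le 1+\frac{21}{\sqrt n}\,g$.
\end{enumerate}
Conversely, there is a profile $d$, feasible for $n$ agents, such that every subadditive valuation $v$ satisfies $R_d(v)\ge \frac{\MMS(v)}{68\sqrt n}-\max_{e}v(\{e\})$.
\end{corollary}

Thus among feasible residual shares, the ratio of RMMS is exactly optimal for additive valuations, and optimal up to a constant factor for submodular valuations. If single items have negligible value, the ratio $1/n$ can be improved to $\Theta(1/\sqrt n)$, and no further. Our examples impose no constraints on envy, so they also limit the EFX and EFL results of~\cite{Fei25a}.

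\section{Preliminaries}
\label{sec:preliminary}

We write $\MMS(v)$ for the highest $t$ such that $\items$ can be partitioned into $n$ bundles of value at least $t$. A valuation is {\em subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is {\em submodular} if the marginal value $v(S\cup\{e\})-v(S)$ of an item $e\notin S$ does not increase when $S$ grows. By monotonicity, it suffices to construct partial allocations.

The conditions of Definition~\ref{def:profile} depend only on the family of acceptable bundles, and they remain true if this family is enlarged. This has two consequences.

First, every residual share is {\em self-maximizing}~\cite{BF22}: for all $v$ and $v'$, some bundle $T$ that is acceptable for $v'$ has $v(T)\le R_d(v)$. As in~\cite{Fei25a}, let $T$ minimize $v$ among the bundles acceptable for $v'$. All these bundles have $v$-value at least $v(T)$, and hence the threshold $v(T)$ meets the conditions for $v$.

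Second, a profile is feasible for monotone valuations if and only if it is feasible for submodular ones. This follows by a folklore transformation. Given a valuation with a positive share, let $w(S)=1$ for acceptable $S$, and $w(S)=1-2^{-|S|}$ otherwise. Marginal values of $w$ are~0 at an acceptable $S$, and are $2^{-|S|}$ or $2^{-|S|-1}$ at an unacceptable $S$. So $w$ is submodular, $R_d(w)=1$, and the acceptable bundles are unchanged.

The proof of Theorem~\ref{thm:upper} uses three standard facts from topology (see~\cite{Bjo95,Mat03}). We identify a finite poset with its order complex. The term $(-1)$-connected means nonempty, and $q$-connectivity is vacuous for $q\le-2$.
\begin{itemize}
\item {\em Order homotopy.} Order preserving maps $\varphi,\psi$ between posets are homotopic if $\varphi(x)\le\psi(x)$ for all $x$.
\item {\em Nerve theorem.} Let a finite simplicial complex be covered by subcomplexes, such that every nonempty intersection of $t$ of them is $(q-t+1)$-connected. The {\em nerve} is the complex of subfamilies with nonempty intersection. If the nerve is $q$-connected, so is the original complex.
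\item {\em Borsuk--Ulam theorem.} For $f\ge1$, an $(f-1)$-connected complex with an involution has no continuous map to the sphere $S^{f-1}$ that takes the involution to the antipodal map.
\end{itemize}

\subsection{Additional related work}
\label{sec:related}

RMMS is developed further in~\cite{AFMMR26}, and its computational aspects are studied in~\cite{AAM26}. The ratio $\rho_n$ goes back to~\cite{KPW18}. The work closest to ours is that of Qin~\cite{Qin26}, who showed that $\rho_n$ is the exact ratio of RMMS for additive valuations. This also bounds every share that meets the same $n$ conditions, because RMMS dominates all such shares. Corollary~\ref{cor:ratios} covers shares with other conditions, which RMMS need not dominate. Its proof combines Theorem~\ref{thm:lex} with an example from~\cite{Qin26}.

It matters that we require feasibility beyond additive valuations. For additive valuations alone, depth~0 and width $n+O(\log^2 n)$ suffice~\cite{FG26}. Also, recent preprints show that a constant fraction of the MMS is feasible for subadditive valuations~\cite{Const26a,Const26b}. So the last part of Corollary~\ref{cor:ratios} is not a new MMS guarantee. Its role is to show that our bound for residual shares is tight.

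The proof of Theorem~\ref{thm:upper} borrows several ideas. Lemma~\ref{lem:tree} adapts the orientation argument in Feige's rounding of the configuration LP for subadditive valuations~\cite{Fei09}. Lemma~\ref{lem:multi} is due to Feige~\cite{Fei25b}. Splitting the agents into two kinds by a linear program also appears in~\cite{Const26a}. Lemma~\ref{lem:kneser} follows Lov\'asz's approach to Kneser's conjecture~\cite{Lov78}, using complexes of the kind studied in~\cite{BK06}. Its hypothesis resembles that of Aharoni and Haxell~\cite{AH00}, and related connectivity results appear in~\cite{Wdo25}. The labels in the proof of Theorem~\ref{thm:lex} were suggested by a construction of Ruzsa~\cite{Ruz08}.

\section{Proofs}
\label{sec:proofs}

In the first two subsections we describe a valuation by its acceptable bundles, which have value~1. All other bundles have value~0. A {\em prize} is an item such that every bundle containing it is acceptable for every agent. Removing unacceptable bundles never removes a prize.

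\subsection{No condition can be dropped: proof of Theorem~\ref{thm:lex}}

\begin{proof}
If $k=0$, take $n-1$ prizes and no other items. Now let $k\ge1$ and $b=2^{n-1}$. There are $n-k-1$ prizes and $(k+1)b\ge 2^n$ {\em ordinary} items. Exactly $2^n$ ordinary items carry labels, one for each vector in $\{0,1\}^n$, and the others are blank. Agent $i$ accepts a bundle if it contains one of the following:
\begin{itemize}
\item a prize;
\item more than $b$ ordinary items;
\item $b$ ordinary items whose labels all agree in coordinate $i$ (blank items impose no constraint).
\end{itemize}

We check the conditions of the profile. Suppose that $j$ bundles unacceptable for $i$ are removed. If $j\ge k$, the prizes suffice, because $d_j\le d_k\le n-k-1$. If $j<k$, then at least $(k+1-j)b$ ordinary items remain, and $k+1-j\ge2$. Select exactly this many. At most $b$ selected items have a label with~0 in coordinate $i$, and we put them in one bundle. At most $b$ have a label with~1 there, and we put them in a second bundle. Using the blank items, we complete a partition of the selected items into $k+1-j$ bundles of size $b$. All of them are acceptable. Together with the prizes we have $n-j\ge d_j$ bundles.

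Suppose now that all agents get acceptable bundles. At least $k+1$ agents get no prize, and each of them needs at least $b$ ordinary items. Hence there are exactly $k+1$ such agents, each holds exactly $b$ items, and together they hold all ordinary items. For each such agent $i$ there is a bit $z_i$ that does not occur in coordinate $i$ of any label that she holds. Extend these bits to a vector $z\in\{0,1\}^n$. None of these agents holds the item labeled $z$, a contradiction.
\end{proof}

\subsection{The area is quadratic: proof of Theorem~\ref{thm:area}}

The construction starts from the familiar example in which one agent wants a row of a grid and another wants a column. To make a row survive the removal of unacceptable bundles, we let the agent settle for most of a row. We do this at several scales, and show that the number of agents served at each scale is bounded in terms of the corresponding part of the area.

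\medskip

\begin{proof}
Let $A<n^2/441$ be the area. If $A=0$, take $\items=[d_0]^n$, and let agent $i$ accept the bundles that contain all items with some fixed $i$th coordinate. Acceptable bundles of different agents intersect, so $d$ fails.

Otherwise, let $K$ be a power of two with $\sqrt A/2<K\le\sqrt A$. Note that $K<n$. A {\em level} is a number $r$ that is either~0 or a power of two smaller than $K$, and that has $d_r\ge1$. Put
$$w_r=2d_r,\qquad \tau_r=\frac{r}{4K}\le\frac18 .$$
There are $d_K$ prizes. The other items are the points of a product set $\Omega$, which has one coordinate ranging over $[w_r]$ for every agent $i$ and every level $r$. Let $\mu$ be the uniform probability measure on $\Omega$. Fixing the value of coordinate $(i,r)$ gives an {\em $(i,r)$-slab}. The $(i,r)$-slabs partition $\Omega$ into $w_r$ equal parts. Agent $i$ accepts a bundle if it contains one of the following:
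\begin{itemize}
\item a prize;
\item a subset of $\Omega$ of measure at least $\frac1{16K}$;
\item at least a $1-\tau_r$ fraction of an $(i,r)$-slab, for some level $r$.
\end{itemize}

{\em The conditions of the profile hold.} Suppose that $k$ bundles unacceptable for $i$ are removed, where $d_k\ge1$. If $k=0$, use the $(i,0)$-slabs. If $k\ge K$, use the prizes. Otherwise there is a level $r$ with $r\le k<2r$. The removed items have measure less than $\frac{2r}{16K}=\tau_r/2$. So fewer than half of the $(i,r)$-slabs lose more than a $\tau_r$ fraction of their items. At least $d_r\ge d_k$ of them remain acceptable.

{\em Few agents can be served.} In any allocation, at most $d_K$ agents hold a prize, and at most $16K$ hold a set of measure at least $\frac1{16K}$. Suppose that $x\ge1$ agents each hold a $1-\tau_r$ fraction of one of their own slabs of level $r$. Consider $y=\min\{x,w_r+1\}$ of them, and let $\alpha=1/w_r$. Their slabs are independent events of probability $\alpha$, and their bundles are disjoint. Using $(1-\alpha)^j\le 1-j\alpha/2$ for $0\le j\alpha\le1$, we get
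$$y\alpha(1-\tau_r)\;\le\;1-(1-\alpha)^y\;=\;\alpha\sum_{j=0}^{y-1}(1-\alpha)^j\;\le\;y\alpha\left(1-\frac{(y-1)\alpha}{4}\right).$$
Hence $y-1\le4\tau_rw_r<w_r$. It follows that $x=y\le1+2rd_r/K$.

There are at most $1+\log_2K\le K$ levels. As $d$ is nonincreasing, $rd_r\le2\sum_{r/2<k\le r}d_k$ for every power of two $r$. So the number of agents with acceptable bundles is at most
$$17K+\frac2K\sum_{r\in\{1,2,4,\dots,K\}}rd_r\;\le\;17K+\frac{4A}{K}\;\le\;21\sqrt A\;<\;n .$$
Here the term $r=K$ accounts for the prizes. The second inequality holds because $17K+4A/K$ is convex in $K$, and is at most $21\sqrt A$ at both $K=\sqrt A/2$ and $K=\sqrt A$.
\end{proof}

\subsection{Trading depth for width: proof of Theorem~\ref{thm:upper}}

The lone divider argument behind RMMS removes one bundle per agent, so it does not apply when the depth is much smaller than $n$. Instead, a linear program will split the agents into two kinds. Agents of the first kind get bundles that can lose many items and remain acceptable (Lemmas~\ref{lem:tree} and~\ref{lem:multi}). Agents of the second kind have many cheap acceptable bundles. Lemma~\ref{lem:kneser} chooses these so that no agent of the first kind loses too much.

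In the first two lemmas, $F$ is a set of at most $n$ agents, and each $i\in F$ has a monotone subadditive function $\chi_i$ with $\chi_i(\emptyset)=0$. Put
$$\lambda=\frac{s}{6\,n^{1/s}} .$$

\begin{lemma}
\label{lem:tree}
Suppose that every $i\in F$ has a random bundle $S_i$ that always satisfies $\chi_i(S_i)>2c$, and that $\sum_{i\in F}\Pr[e\in S_i]\le\lambda$ for every item $e$. Then there are bundles $B_i$ with $\chi_i(B_i)>c$ for all $i\in F$, such that no item belongs to more than $s$ of them.
\end{lemma}

\begin{proof}
Consider a tree, in general infinite, with {\em agent nodes} and {\em group nodes}. Every agent node has a type in $F$ and is adjacent to $n+1$ group nodes. Every group node is adjacent to exactly one agent node of each type. Every agent node $u$ of type $i$ independently draws a bundle $S_u$ distributed like $S_i$. A group node is {\em crowded} for item $e$ if more than $s$ of its neighbors drew $e$. Let $G_e$ be the forest of edges $(u,g)$ such that $e\in S_u$ and $g$ is crowded for $e$.

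We claim that almost surely all components of $G_e$ are finite. Explore a component outward from an agent node. Suppose that we reach a group node from a neighbor that drew $e$, and let $X$ count its other neighbors that drew $e$. These $X$ nodes join the component only if $X\ge s$. Now $X$ is a sum of independent indicators with mean at most $\lambda$, and $X\le s\binom Xs$ when $X\ge s$. So the expected number of nodes that join is at most
$$s\,\mathbb E\binom Xs\;\le\;\frac{s\lambda^s}{s!}\;\le\;s\left(\frac{3\lambda}{s}\right)^s\;=\;\frac{s}{2^sn}\;\le\;\frac1{2n}.$$
Every agent node after the first leads to $n$ new group nodes. Hence the expected number of agent nodes at least halves in every subsequent generation. This proves the claim.

For an edge $(u,g)$ of $G_e$, let $h(u,g)$ be the number of nodes of its component that lie on $u$'s side of the edge. At a group node $g$ that is crowded for $e$, the neighbor in $G_e$ with largest $h(u,g)$ keeps $e$, with ties broken by type. The other neighbors {\em drop} $e$ at $g$.

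No node $u$ drops $e$ at two different group nodes $g$ and $g'$. Otherwise, let $w$ and $w'$ be the nodes that keep $e$ there. Then $u$'s side of $(u,g)$ strictly contains the side of $w'$ of $(w',g')$, and symmetrically. This gives the contradiction
$$h(w,g)\ge h(u,g)>h(w',g')\ge h(u,g')>h(w,g).$$

Let $B_{u,g}$ be $S_u$ without the items that $u$ drops at $g$. Call the edge $(u,g)$ {\em bad} if $\chi_i(B_{u,g})\le c$, where $i$ is the type of $u$. We have shown that $B_{u,g}\cup B_{u,g'}=S_u$ whenever $g\ne g'$. By subadditivity, at most one of the $n+1$ edges at $u$ is bad. The construction is invariant under automorphisms of the tree that preserve types, so each of these edges is bad with probability at most $\frac1{n+1}$.

Fix a group node $g$. It has at most $n$ edges, so with positive probability none is bad. The bundles $B_{u,g}$ are then as required.
\end{proof}

The next lemma is from~\cite{Fei25b}. We include the argument so that the proof can be checked here.

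\begin{lemma}
\label{lem:multi}
Suppose that $\chi_i(\{e\})\le1$ for all $i$ and $e$, that $s$ is a power of two, and that no item belongs to more than $s$ of the bundles $B_i$. Then there are disjoint bundles $C_i\subseteq B_i$ with $\chi_i(C_i)+1\ge(\chi_i(B_i)+1)/s$.
\end{lemma}

\begin{proof}
Let two players alternately pick items from a set $B$. The first player can guarantee a set of $\chi_i$-value at least $\chi_i(B)/2$. Otherwise the second player has a strategy that holds the first below this value. By subadditivity, this strategy gives the second player more than $\chi_i(B)/2$. The first player could then steal it: she picks an arbitrary item and plays as a second player, picking another arbitrary item whenever the strategy asks for one that she already holds. By monotonicity she gets more than $\chi_i(B)/2$, a contradiction.

Consequently, agent $i$ can secure $(\chi_i(B_i)-1)/2$ from $B_i$ if she loses at most one item before her first pick, and at most one after each pick before she picks again. If she loses no item after a pick, she pretends to have lost one. Items that she pretended to lose are ignored until her strategy ends.

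Now pair up the holders of each item, leaving at most one of them unpaired. Create a copy of the item for each pair and for the unpaired holder. The agents pick copies one at a time, each following her strategy. When an agent picks a copy shared with another agent, that agent picks next, if she has any copy left. In all other cases an arbitrary agent with a copy left picks next.

Every agent loses at most one item before each of her turns. So she ends with a bundle $B_i'$ satisfying $\chi_i(B_i')+1\ge(\chi_i(B_i)+1)/2$. If $s\ge2$, every item now has at most $s/2$ holders. Repeating this step $\log_2s$ times proves the lemma.
\end{proof}

Call families $\V_1,\dots,\V_r$ of nonempty bundles {\em $N$-flexible} if, given any collection of at most $N$ members of $\V_1\cup\dots\cup\V_r$, every $\V_a$ has a member that is disjoint from all of them.

\begin{lemma}
\label{lem:kneser}
Let $\V_1,\dots,\V_r$ be $N$-flexible, where $r\ge1$. Let $\B_1,\dots,\B_f$ be families of bundles, each closed under taking supersets, such that any two members of the same $\B_i$ intersect. If $N\ge2r+f$, then there are disjoint bundles $T_1\in\V_1,\dots,T_r\in\V_r$ whose union belongs to no $\B_i$.
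\end{lemma}

\begin{proof}
Let $H(\V_1,\dots,\V_r)$ be the poset of tuples $(I_1,\dots,I_r)$ with $\emptyset\ne I_a\subseteq\V_a$, such that bundles in different coordinates are disjoint. The order is coordinatewise inclusion. We first show, by induction on $r$ and for every $N\ge0$, that this poset is $(N-r)$-connected whenever the families are $N$-flexible.

For $r=1$ the poset has a maximum, so it is contractible. Let $r\ge2$ and $q=N-r\ge-1$, and denote the poset by $H$. For nonempty $W\subseteq\V_r$, let $H_W$ consist of the tuples in which all bundles in the first $r-1$ coordinates are disjoint from all members of $W$. Then $H_W=\bigcap_{T\in W}H_{\{T\}}$. The posets $H_{\{T\}}$ are closed downward and cover $H$, so their order complexes cover that of $H$.

Let $t=|W|\le q+2\le N$. For $a<r$, let $\V_a'$ consist of the members of $\V_a$ that are disjoint from all members of $W$. These families are $(N-t)$-flexible. On $H_W$ we have
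$$(I_1,\dots,I_r)\;\le\;(I_1,\dots,I_{r-1},I_r\cup W)\;\ge\;(I_1,\dots,I_{r-1},W).$$
By order homotopy, $H_W$ is homotopy equivalent to $H(\V_1',\dots,\V_{r-1}')$. By induction it is $(q-t+1)$-connected, and in particular nonempty. Hence every set of at most $q+2$ vertices is a face of the nerve, and so the nerve is $q$-connected. For $t>q+2$ the nerve theorem requires nothing. It follows that $H$ is $q$-connected.

Now list every family twice, and let $H^*=H(\V_1,\dots,\V_r,\V_1,\dots,\V_r)$. This poset is $(N-2r)$-connected, and hence $f$-connected. In particular it is nonempty, which settles the case $f=0$. Swapping the two halves of a tuple is an involution of $H^*$. For $x\in H^*$, let $T^+(x)$ be the union of all bundles in the first half, and let $T^-(x)$ be the same for the second half. These two sets are disjoint. Define
$$\Phi(x)=\{+i: T^+(x)\in\B_i\}\cup\{-i:T^-(x)\in\B_i\}.$$

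Suppose that the lemma is false. Choosing one bundle from each coordinate in the first half shows that $T^+(x)$ belongs to some $\B_i$, so $\Phi(x)$ is nonempty. It never contains both $+i$ and $-i$, because $T^+(x)$ and $T^-(x)$ are disjoint. Thus $\Phi(x)$ is a face of the boundary of the $f$-dimensional cross-polytope, which is the sphere $S^{f-1}$. The map $\Phi$ preserves order and takes the involution to the antipodal map. This contradicts the Borsuk--Ulam theorem.
\end{proof}

We now prove Theorem~\ref{thm:upper}.

\medskip

\begin{proof}
Agents with share~0 get nothing. As long as some unserved agent accepts a single unallocated item, give it to her. This uses at most $n$ items. Let $\items'$ be the set of remaining items. From now on we consider only the unserved agents.

For $S\subseteq\items'$, let $\chi_i(S)$ be the least number of bundles unacceptable for $i$ that cover $S$. The function $\chi_i$ is monotone and subadditive, and it equals~1 on single items. The bundle $S$ is acceptable exactly when $\chi_i(S)\ge2$. Each allocated item meets at most one of a collection of disjoint bundles, and $n\le n^2/s$. So the assumption on $d_{6s}$ gives the following.
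\begin{itemize}
\item[$(*)$] If $\chi_i(U)\le6s$, then $\items'\setminus U$ contains at least $13\,n^{2+1/s}/s$ disjoint bundles that are acceptable for $i$.
\end{itemize}

Consider the linear program with a variable $x_{i,S}\ge0$ for every agent $i$ and every $S\subseteq\items'$ with $\chi_i(S)>6s$:
$$\max\sum_{i,S}x_{i,S}\quad\text{subject to}\quad\sum_Sx_{i,S}\le1\ \ \text{for all } i,\qquad\sum_i\sum_{S\ni e}x_{i,S}\le\lambda\ \ \text{for all } e.$$
Its dual has variables $u_i\ge0$ and prices $p_e\ge0$. Writing $p(S)=\sum_{e\in S}p_e$, the dual minimizes $\sum_iu_i+\lambda\,p(\items')$ subject to $u_i+p(S)\ge1$ whenever $\chi_i(S)>6s$. Fix optimal solutions to both programs. Their value is at most $n$, so
$$p(\items')\le n/\lambda=6\,n^{1+1/s}/s .$$
Let $F$ be the set of agents with $\sum_Sx_{i,S}=1$, and let $Q$ be the set of the other agents.

{\em Agents in $F$.} Apply Lemma~\ref{lem:tree} with $c=3s$ to the distributions given by $x$, and then apply Lemma~\ref{lem:multi}. We get disjoint bundles $C_i$ with $\chi_i(C_i)+1>3$, and hence $\chi_i(C_i)\ge3$. Let $\B_i$ be the family of sets $T\subseteq\items'$ for which $C_i\setminus T$ is unacceptable for $i$. It is closed under taking supersets. It has no two disjoint members $T,T'$, since then $C_i\setminus T$ and $C_i\setminus T'$ would be two unacceptable bundles that cover $C_i$.

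{\em Agents in $Q$.} For $a\in Q$, let $\V_a$ be the family of bundles in $\items'$ that are acceptable for $a$ and have price less than $\frac1{2n}$. We claim that these families are $2n$-flexible. Let $U$ be the union of at most $2n$ of their members, so that $p(U)<1$. Complementary slackness gives $u_a=0$, and therefore $\chi_a(U)\le6s$. The cheapest of the disjoint bundles provided by $(*)$ has price at most $\frac6{13n}<\frac1{2n}$. It belongs to $\V_a$ and avoids $U$, as claimed.

If $Q$ is empty, the bundles $C_i$ complete the allocation. Otherwise, as $2|Q|+|F|\le2n$, Lemma~\ref{lem:kneser} gives disjoint bundles $T_a\in\V_a$ whose union $T$ belongs to no $\B_i$. Give $T_a$ to each $a\in Q$, and $C_i\setminus T$ to each $i\in F$. All these bundles are disjoint and acceptable.
\end{proof}

\subsection{Consequences: proofs of Corollaries~\ref{cor:tradeoff} and~\ref{cor:ratios}}

For Corollary~\ref{cor:tradeoff}, the profile of depth $k$ and width $D$ has area $kD$, so Theorem~\ref{thm:area} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:upper} with the power of two $s$ that satisfies $k/12<s\le k/6$. If $k\ge\log_2n$, then $n^{12/k}\le2^{12}$.

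We turn to Corollary~\ref{cor:ratios}.

\medskip

\begin{proof}
{\em Part 1.} Suppose that $R_d(v)>\rho_n\MMS(v)$ for every additive $v$ with positive MMS. We use two valuations.

The first has $n$ items of value~2 and $n$ items of value~1. Its MMS is~3, so its share exceeds~2. Acceptable bundles have at least two items, and a pair of items of value~1 is unacceptable. Removing $j\le n/2$ such pairs shows that $d_j\le n-j$.

The second is from~\cite{Qin26}. With $q=\lfloor(n-1)/2\rfloor$, it has $2(n-q)-1$ large items of value $2q+1$, and $q(2q+1)$ items of value~1. We can form $2q+1$ bundles, each with one large item and $q$ unit items. If $n$ is even, two more large items form one more bundle. So the MMS is at least $3q+1$, and the share exceeds $2q+1$. The unit items can be removed as $q$ unacceptable bundles, and then every acceptable bundle needs two large items. Hence $d_q<n-q$. By Theorem~\ref{thm:lex}, $d$ is not feasible, a contradiction.

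{\em Part 3.} As in~\cite{Fei25a}, take $g$ groups of $n$ items, and let $v(S)$ be the number of groups that $S$ meets. Then $v$ is submodular and $\MMS(v)=g$. The share $t=R_d(v)$ is an integer, and we may assume that $t\ge2$. Any $t-1$ groups form an unacceptable bundle, so $d_k=0$ for $k\ge g/(t-1)$. Acceptable bundles have at least $t$ items, so $d_k\le ng/t$ for all $k$. Thus the area is at most $ng^2/(t-1)^2$. By Theorem~\ref{thm:area}, $t-1\le21g/\sqrt n$.

{\em Part 2.} If $d_0>n$, the additive valuation with $n$ items of value~1 has MMS~1 and share~0. Otherwise $d_k\le n$ for all $k$. Use the valuation of Part~3 with $g=n$. If $t\ge2$, the area is at most $n^2/(t-1)$, and so $t\le442$.

{\em The converse.} Let $s$ be the power of two with $\sqrt n\le s<2\sqrt n$. Then $s\le n$, $n^{1/s}\le s^{2/s}\le2$, and $n^2/s\le ns$. By Theorem~\ref{thm:upper}, the profile of depth $6s$ and width $28ns$ is feasible.

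Let $v$ be subadditive and $\gamma=\max_ev(\{e\})$. Put $t=\frac{\MMS(v)}{34s}-\gamma$, and assume that $t>0$. After removing at most $6s$ bundles of value less than $t$, each part of an MMS partition still has value at least $28s(t+\gamma)$. A minimal bundle of value at least $t$ has value less than $t+\gamma$. By subadditivity, we can take $28s$ such bundles, one after another, from each of the $n$ parts. Hence $R_d(v)\ge t$.
\end{proof}

\section{Discussion}
\label{sec:discuss}

RMMS cannot be relaxed for free, but it is only one point on a curve of feasible shares. Along this curve the product of depth and width is of order $n^2$. Our bounds match only from logarithmic depth on.

\subsection{Very small depth}

At depth~0 no width suffices, by Theorem~\ref{thm:area}. At depth~6 polynomial width suffices, by Theorem~\ref{thm:upper}. In between we have only the following bound, which shows that allowing the removal of a single bundle already makes a difference.

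\begin{observation}
Every profile with $d_0\ge n!$ and $d_1\ge(n-1)!$ is feasible for $n$ agents.
\end{observation}

\begin{proof}
We maintain a set $J$ of agents, with $r$ agents outside it, and $(r+1)!$ partial allocations. These use disjoint sets of items, and each gives all agents of $J$ acceptable bundles. Initially $J$ is a single agent, and $d_0\ge n!$ provides the allocations. If $r=0$ we are done.

Otherwise, split the allocations into $r+1$ batches of size $r!$. Suppose that every agent outside $J$ accepts the union of the items of every batch. Then we give each of them one such union, and serve $J$ from the last batch. If not, some agent outside $J$ finds the union of some batch unacceptable. She has $r!$ disjoint acceptable bundles that avoid it. Add one of them to each allocation of the batch, and add her to $J$.
\end{proof}

\subsection{Open questions}

\begin{enumerate}
\item Is $D(n,k)=O(n^2)$ for some constant $k$? Is $D(n,1)$ polynomial in $n$?
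\item Does area alone determine feasibility, up to a constant factor? Let $k_0=\max\{6,\lceil\log_2n\rceil\}$. By Corollary~\ref{cor:tradeoff} and averaging, $d_{k_0}+\dots+d_n\ge Cn^2\log n$ suffices for a large enough constant $C$. Theorem~\ref{thm:area} is a logarithmic factor below this.
\item RMMS is compatible with EFX in partial allocations~\cite{Fei25a}. Are the shares of Theorem~\ref{thm:upper} compatible with EFX, or even with EF1?
\item Our counterexamples use exponentially many items, and Lemma~\ref{lem:kneser} gives no efficient algorithm. Are there counterexamples of polynomial size? Can the allocations of Theorem~\ref{thm:upper} be found efficiently in a natural query model?
\end{enumerate}

\begin{thebibliography}{AFMMR26}

\bibitem[AAM26]{AAM26}
Hannaneh Akrami, Arash Ashuri, and Kurt Mehlhorn.
\newblock Polynomial algorithms for simultaneous share-based and envy-based guarantees.
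\newblock arXiv:2610.15437, 2026.

\bibitem[AFMMR26]{AFMMR26}
Hannaneh Akrami, Uriel Feige, Ryoga Mahara, Kurt Mehlhorn, and Nidhi Rathi.
\newblock The power of share-based notions in proving envy-based fairness guarantees.
\newblock arXiv:2602.11732, 2026.

\bibitem[AH00]{AH00}
Ron Aharoni and Penny Haxell.
\newblock Hall's theorem for hypergraphs.
\newblock {\em Journal of Graph Theory}, 35(2):83--88, 2000.

\bibitem[BF22]{BF22}
Moshe Babaioff and Uriel Feige.
\newblock Fair shares: Feasibility, domination and incentives.
\newblock In {\em ACM Conference on Economics and Computation}, 2022.

\bibitem[Bj\"o95]{Bjo95}
Anders Bj\"orner.
\newblock Topological methods.
\newblock In {\em Handbook of Combinatorics}, pages 1819--1872. Elsevier, 1995.

\bibitem[BK06]{BK06}
Eric Babson and Dmitry Kozlov.
\newblock Complexes of graph homomorphisms.
\newblock {\em Israel Journal of Mathematics}, 152:285--312, 2006.

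\bibitem[Con26a]{Const26a}
Constant-factor maximin share allocations over subadditive valuations.
\newblock arXiv:2612.35816, 2026.

\bibitem[Con26b]{Const26b}
Constant-MMS allocations with subadditive valuations.
\newblock arXiv:2612.31277, 2026.

\bibitem[Fei09]{Fei09}
Uriel Feige.
\newblock On maximizing welfare when utility functions are subadditive.
\newblock {\em SIAM Journal on Computing}, 39(1):122--142, 2009.

\bibitem[Fei25a]{Fei25a}
Uriel Feige.
\newblock The residual maximin share.
\newblock arXiv:2505.19961, 2025.

\bibitem[Fei25b]{Fei25b}
Uriel Feige.
\newblock From multi-allocations to allocations, with subadditive valuations.
\newblock arXiv:2506.21493, 2025.

\bibitem[FG26]{FG26}
Uriel Feige and Vadim Grinberg.
\newblock Almost-MMS allocations with small agent redundancy.
\newblock arXiv:2611.05360, 2026.

\bibitem[KPW18]{KPW18}
David Kurokawa, Ariel~D. Procaccia, and Junxing Wang.
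\newblock Fair enough: Guaranteeing approximate maximin shares.
\newblock {\em Journal of the ACM}, 65(2):8:1--8:27, 2018.

\bibitem[Lov78]{Lov78}
L\'aszl\'o Lov\'asz.
\newblock Kneser's conjecture, chromatic number, and homotopy.
\newblock {\em Journal of Combinatorial Theory, Series A}, 25(3):319--324, 1978.

\bibitem[Mat03]{Mat03}
Ji\v{r}\'{\i} Matou\v{s}ek.
\newblock {\em Using the Borsuk--Ulam Theorem}.
\newblock Springer, 2003.

\bibitem[Qin26]{Qin26}
Qinghua Qin.
\newblock Residual maximin share: Exact finite-agent frontier, sparse extremizers, and threshold cuts.
\newblock arXiv:2608.30257, 2026.

\bibitem[Ruz08]{Ruz08}
Imre~Z. Ruzsa.
\newblock Many differences, few sums.
\newblock {\em Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica}, 51:27--38, 2008.

\bibitem[Wdo25]{Wdo25}
Ronen Wdowinski.
\newblock Hall's theorem for reconfigurations and higher dimensional topological connectedness.
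\newblock arXiv:2511.04863, 2025.

\end{thebibliography}

\end{document}
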